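# How Few Operations Do You Need? Tight Message Bounds for Sparsified GNNs on the Regular Broadcast Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Entry-wise sparsifiers such as Unifews accelerate Graph Neural Networks (GNNs) by skipping individual messages. We determine how many messages can be skipped in a standard model of node classification. The graph is the $(d+1)$-regular tree with two classes, edge correlation $\theta$ and $\lambda=d\theta^2>1$. The features are Gaussian with strength $\mu\to0$. The target is any fixed accuracy between chance and the reconstruction limit.

If $d\theta^4<1$, every local pruning scheme needs $\Omega(\log\frac1\mu)$ messages per edge, the same order as an unpruned network. This holds for any depth, width and weights, and for data-dependent masks. If $\lambda\ge2$ and $d\theta^4$ is below an absolute constant, the optimum is $\Theta(\lambda^{-2}\log\frac1\mu)$, with absolute implied constants. If $d\theta^4>1$, we construct a scheme that sends $O(1)$ messages per edge over all layers together, and we determine the depth this requires. Schemes that never restore a pruned edge, such as Unifews, need $\Omega(\log\frac1\mu)$ messages in every regime.

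## 1 Introduction

An $L$-layer GNN sends $L$ messages along every directed edge, and on large graphs this propagation is the main expense. Unifews (Liao et al., 2025) reduces it by discarding messages of small magnitude. Its masks depend on the data and on the layer. They are also *progressive*: an edge pruned once stays pruned. Its authors report sparsity above 90% with little or no loss of accuracy.

The theory for such methods bounds the error of a particular rule. It does not say what a better rule could achieve. Limits on spectral approximation do not settle this either, because a pruned network may classify well without approximating the original operator. A general lower bound faces three obstacles. Information can be gathered at a few nodes and then spread cheaply. A node can speak only when it is confident. Finally, silence itself carries information.

We overcome these obstacles in the local limit of the regular two-class contextual block model. We take the features to be weak, so that the accuracy has to come from propagation. Table 1 gives the results.

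**Table 1.** Messages per directed edge, summed over layers, needed for a fixed accuracy between chance and the reconstruction limit. Here $\lambda=d\theta^2>1$ and $\mu\to0$.

| Schemes | Regime | Optimal cost |
|---|---|---|
| Unpruned | all | $(2+o(1))\log(1/\mu)/\log\lambda$ |
| Arbitrary | $\lambda\ge2$, $d\theta^4\le c_0$ | $\Theta(\lambda^{-2}\log(1/\mu))$, absolute constants |
| Arbitrary | $d\theta^4<1$ | $\Theta(\log(1/\mu))$ |
| Arbitrary | $d\theta^4>1$ | $\Theta(1)$ |
| Progressive | all | $\Theta(\log(1/\mu))$ |

Within this model, the contributions are as follows. (1) We prove message lower bounds for arbitrary adaptive local schemes, and show that pruning saves only a bounded factor when $d\theta^4<1$. (2) For $\lambda\ge2$ and small $d\theta^4$, we identify that factor as $\Theta(\lambda^2/\log\lambda)$, independently of the degree. Layer-wise node sampling attains it, so looking at the features gains at most an absolute constant. (3) For $d\theta^4>1$, we give a scheme that beats every progressive one by an unbounded factor.

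## 2 Preliminaries and Related Works

### 2.1 Data Model

**Graph and Labels.** Let $\mathbb T$ be the $(d+1)$-regular tree with root $o$, where $d\ge2$. Write $|v|$ for the distance from $v$ to $o$. Each node has a label $\sigma_v\in\{\pm1\}$. The root label is uniform. Independently of it, the edge products $\sigma_u\sigma_v$ are i.i.d. with mean $\theta\in(-1,1)$. Negative $\theta$ describes heterophily. Put
$$\lambda=d\theta^2,\qquad \chi=\sqrt d\,\theta^2,\qquad F(z)=\operatorname{artanh}(\theta\tanh z).$$
Thus $\chi^2=d\theta^4$. We assume $\lambda>1$ throughout. Logarithms are natural, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

**Features.** Node $v$ holds $X_v=\sigma_v\boldsymbol\mu+Z_v$. The $Z_v$ are independent standard Gaussian vectors of any dimension, and $\mu=\|\boldsymbol\mu\|\in(0,\frac12]$. Write $x_v=\langle\boldsymbol\mu,X_v\rangle$. The likelihood of $\sigma_v$ is proportional to $e^{\sigma_vx_v}$, and $\|x_v\|_4\le2\mu$.

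**Accuracy.** The *advantage* of a prediction is $\mathrm{adv}=\mathbb E[\hat\sigma_o\sigma_o]$, so its accuracy is $(1+\mathrm{adv})/2$. The *reconstruction limit* is
$$a_*=\lim_{r\to\infty}\mathbb E\,\big|\mathbb E[\sigma_o\mid\sigma_v:|v|=r]\big| .$$
It is positive exactly when $\lambda>1$ (Evans et al., 2000). It is the advantage obtained from exact knowledge of all distant labels.

### 2.2 Existing Guarantees

**Sparsified Propagation.** Liao et al. (2025), Krishnagopal (2026) and Sun et al. (2026) bound the change in representations caused by specific sparsifiers. Chen et al. (2018) sample nodes separately in each layer.

**Local Inference.** Local algorithms amplify vanishing side information when $\lambda>1$ (Kanade et al., 2016; Cai et al., 2016). Baranwal (2026) studies the value of each additional layer. These algorithms use every edge in every layer. Appendix A gives further comparisons.

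## 3 Inference under Sparsification

We allow unlimited local computation and charge only for messages. Our lower bounds therefore hold however the weights are chosen or pruned.

**Definition 3.1 (Sparsified Scheme).** Let $U=(U_v)$ be i.i.d. uniform seeds, independent of $(\sigma,X)$ and known to all nodes. In each layer $t=1,\dots,L$, every node sends a symbol to each neighbor. A symbol is either silence or a message from a countable alphabet. The *view* $\mathcal F_v^t$ consists of $U$, $X_v$ and the symbols received by $v$ through layer $t$. The symbols that $v$ sends in layer $t$ are functions of $\mathcal F_v^{t-1}$, and $\hat\sigma_v$ is a function of $\mathcal F_v^L$. All rules are measurable and equivariant under automorphisms of $\mathbb T$.

A scheme is *progressive* if a directed edge that is silent in one layer is silent in all later layers.

**Definition 3.2 (Cost).** Let $\rho_t$ be the probability that a given directed edge carries a message in layer $t$. The cost is $k=\sum_t\rho_t$. Let $k^*(\mu,a)$ be the infimum of the cost over schemes of any depth with $\mathrm{adv}\ge a$.

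A network with average edge sparsity $\eta_a$ has cost $(1-\eta_a)L$. Messages may be vectors of any width and any finite precision. Unifews, with fixed trained weights and a feature-independent diffusion matrix (GCN, SGC, APPNP), is a progressive scheme. A mask chosen by the receiver can be implemented with request messages, at twice the cost and depth.

Suppose a scheme reads seeds only within a bounded radius. Then its accuracy and cost are the limits of their averages on any sequence of labeled finite graphs converging locally to the model. The graph size thus tends to infinity before $\mu\to0$.

We first describe what can be inferred from the symbols. For a directed edge $e=(w\to v)$, let $\bar e$ be its reverse and $\mathbb T_e$ the side of the tree containing $w$. Fix $U$. The symbols on $e$ through layer $t$ are a function of the features on $\mathbb T_e$ and of the symbols on $\bar e$ through layer $t-1$. Let $R_e^t$ be the set of feature configurations on $\mathbb T_e$ that produce the actual symbols on $e$ when fed the actual symbols on $\bar e$. Treating this set as fixed, define
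$$m_e^t=\mathbb E[\sigma_w\mid X_{\mathbb T_e}\in R_e^t],\qquad h_e^t=\operatorname{artanh}(\theta m_e^t),\qquad m_e^0=h_e^0=0 .$$

The *observer* of a finite connected set $V$ knows $U$ and learns the features in $V$ one at a time. Then, layer by layer, it learns the symbols on the edges entering $V$. It learns these one at a time, in increasing order of the senders' seeds.

**Lemma 3.3 (Posterior under Sparsification).** *Fix $U$. At every moment, conditioning on the observer's data is the same as conditioning on the revealed features and on the events $\{X_{\mathbb T_e}\in R_e\}$. Here $e$ ranges over the edges entering $V$, and the current sets $R_e$ are treated as fixed. In particular, the posterior of $\sigma_V$ is proportional to*
$$\prod_{uv\subseteq V}(1+\theta\sigma_u\sigma_v)\;\exp\Big(\sum_{v\in V}\phi_v\sigma_v\Big).$$
*The field $\phi_v$ is the sum of $x_v$, if revealed, and the current $h_e$ of the edges entering $V$ at $v$.*

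*If $V$ is the ball of radius $\ell$ about $o$, the observer's data after layer $t\ge0$ determine $\mathcal F_o^{t+\ell}$.*

The next lemma limits how strongly a locally computed quantity can cluster.

**Lemma 3.4 (Spreading).** *Let $(f_v)$ and $(g_v)$ be nonnegative, square-integrable, equivariant functions of $(U,X)$.*

*(a) For $\ell\ge1$,*
$$\Big\|\sum_{|w|=\ell}f_w\Big\|_2\le3d^\ell\,\mathbb Ef_o+3(\ell+1)d^{\ell/2}\|f_o\|_2 .$$

*(b) There is an absolute constant $C$ such that, for a neighbor $w$ of $o$ and any random variable $\omega\in[0,1]$,*
$$\mathbb E[f_o\,g_w\,\omega]\le C\big(\|\omega\|_2+d^{-1/2}\big)\|f_o\|_2\|g_o\|_2 .$$

The proofs are in Appendices B.2 and B.3.

## 4 Relay Algorithm and Theory

The results rest on three observations.

- **Sparse layers amplify more slowly.** A dense layer multiplies weak information by about $\lambda$. Layers of vanishing density sustain a factor of at most $\max\{1,\chi\}$.
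- **Keeping nodes is cheaper than keeping edges.** Keeping a fraction $p$ of the nodes gives amplification $p\lambda$ on a fraction $p^2$ of the edges.
- **Dense layers belong at the end.** Progressive pruning is unable to put them there alone.

### 4.1 Limits of Adaptive Sparsification

**Intuition: Information Cannot Be Concentrated.** Let $M_v^t=\mathbb E[\sigma_v\mid\mathcal F_v^t]$. Rare messages can increase $\mathbb E(M_v^t)^2$ substantially only if a few nodes hold much of the information. The fourth moment of $M_v^t$ measures this concentration. When $\chi<1$, concentration decays with distance, so each doubling of information has a fixed price.

**Theorem 4.1 (Bound for Arbitrary Schemes).** *Let $\kappa\ge1$ and $\kappa>\chi$. There is $K=K(d,\theta,\kappa)$ such that every scheme of depth $L$ and cost $k$ satisfies*
$$\mathrm{adv}^2\le\mu^2\,\kappa^L\,e^{K(k+1)} .$$

The proof is in Appendix B.4. When $d\theta^4<1$ we may take $\kappa=1$, and the depth disappears from the bound. For small $d\theta^4$, a finer argument gives the right order of $K$.

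**Theorem 4.2 (Sharp Rate).** *There are absolute constants $c_0,C>0$ such that, if $d\theta^4\le c_0$, every scheme of cost $k$ and any depth satisfies*
$$\mathrm{adv}\le4\mu\,e^{C\lambda^2k}.$$

The proof is in Appendix B.5.

### 4.2 Relay Propagation

All our upper bounds come from belief propagation on masks that ignore the features. Let $\xi_v=\operatorname{sign}x_v$ and $\nu=\mathbb E[\xi_v\sigma_v]$. Then $\nu=\mathbb P(|\mathcal N(0,1)|\le\mu)\ge\mu/2$.

> **Algorithm 1: Relay Propagation**
>
> **Input:** depth $L$ and probabilities $p_0,\dots,p_L\in(0,1]$.
>
> 1. Using the seeds, put each node in the set $\mathcal H_i$ with probability $p_i$, independently over nodes and over $i$.
> 2. Call a non-backtracking walk $v_L,\dots,v_0$ a *route* if $v_i\in\mathcal H_i$ for all $i$.
> 3. In layer $t$, keep $v\to u$ if and only if $(v,u)=(v_{L-t+1},v_{L-t})$ on some route.
> 4. Send $F(z)$ on each kept edge $v\to u$. In layer 1, $z=\xi_v\operatorname{artanh}\nu$. Later, $z$ is the sum of the messages that $v$ received in the previous layer from neighbors other than $u$.
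> 5. Each node outputs the sign of the sum of its layer-$L$ messages, with ties resolved as $+1$.

**Proposition 4.3 (Accuracy of Relay Propagation).** *For $0<a<a_*$ and $\gamma>1$ there is $r=r(d,\theta,a,\gamma)$ with the following property. Let $L=r+D$ with $D\ge\log(4/\mu^2)/\log\gamma$. Suppose that $p_0=\dots=p_r=1$ and*
$$\lambda^j\,p_{r+1}\cdots p_{r+j}\ge\gamma^j\qquad(1\le j\le D).$$
*Then Algorithm 1 has advantage at least $a$.*

The proof is in Appendix B.6. The number $r$ of final dense layers does not depend on $\mu$.

**Complexity Analysis.** Fix $i>i'$ and consider the $i-i'$ layers leading from $\mathcal H_i$ to $\mathcal H_{i'}$. A directed edge occupies a given position in $d^{i-i'-1}$ non-backtracking walks of length $i-i'$. A union bound shows that each of these layers has
$$\rho_t\le p_i\,p_{i'}\,d^{\,i-i'-1}.\tag{1}$$
We use three schedules.

*Dense.* Take every $p_i=1$ and $\gamma=\lambda$. The cost is $(2+o(1))\log(1/\mu)/\log\lambda$.

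*Uniform sampling, for $\lambda\ge2$.* Take $p_i=2/\lambda$ for $i>r$, and $\gamma=2$. By (1),
$$k\le r+1+4\lambda^{-2}\lceil\log_2(4/\mu^2)\rceil .\tag{2}$$

*Growing gaps, for $\chi>1$.* Fix $\gamma\in(1,\chi)$ and put $b=\lambda/\gamma$, so that $b>\sqrt d$. Set $p_{r+j(j+1)/2}=b^{-j}$ for $j\ge1$, and set all other $p_i$ to 1. Then $p_{r+1}\cdots p_{r+j}\ge b^{-j}$ for every $j$, as Proposition 4.3 requires. Let $D$ be the least admissible triangular number. By (1),
$$k\le r+\sum_{j\ge1}j\,b^{-(2j-1)}d^{\,j-1}=r+\frac1{b\,(1-d/b^2)^2},\qquad L=\frac{(2+o(1))\log(1/\mu)}{\log\gamma}.\tag{3}$$
This cost is bounded independently of $\mu$.

### 4.3 Progressive versus Optimal Sparsification

Many nodes must receive a message after the signal has become strong. A progressive scheme pays for those edges in every earlier layer as well.

**Proposition 4.4 (Progressive Schemes).** *Fix $d,\theta$ and $a>0$. As $\mu\to0$, every progressive scheme with advantage at least $a$ has cost*
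$$k\ge\frac{a-o(1)}{d+1}\cdot\frac{\log(1/\mu)}{\log\lambda}.$$

Combining the bounds gives the main result.

**Theorem 4.5 (Optimal Cost).** *Fix $d\ge2$ and $|\theta|<1$ with $\lambda>1$, and fix $0<a<a_*$. Let $\mu\to0$, and consider schemes with advantage at least $a$.*

1. *The optimal unpruned cost is $(2+o(1))\log(1/\mu)/\log\lambda$. The optimal progressive cost is $\Theta(\log(1/\mu))$.*
2. *If $d\theta^4<1$, then $k^*(\mu,a)=\Theta(\log(1/\mu))$.*
3. *If $\lambda\ge2$ and $d\theta^4\le c_0$, then for absolute constants $c,C>0$ and all sufficiently small $\mu$,*
$$c\,\lambda^{-2}\log(1/\mu)\le k^*(\mu,a)\le C\,\lambda^{-2}\log(1/\mu).$$
4. *If $d\theta^4>1$, then $k^*(\mu,a)=\Theta(1)$. For each $\epsilon>0$, bounded cost is attainable at depth at most $(2+\epsilon)\log(1/\mu)/\log\chi$. Cost $o(\log(1/\mu))$ requires depth at least $(2-o(1))\log(1/\mu)/\log\chi$.*
5. *If $d\theta^4=1$, schemes of depth $O(\log(1/\mu))$ have cost $\Omega(\log(1/\mu))$.*

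Both statements are proved in Appendix B.7. Parts 1 and 4 show that, for $d\theta^4>1$, extreme sparsification affects the required depth exactly as replacing $d$ by $\sqrt d$ would.

## 5 Conclusion

On the regular broadcast tree with weak features, $d\theta^4$ governs the value of message pruning. Below 1, no local rule saves more than a bounded factor. For $\lambda\ge2$ and small $d\theta^4$, the best factor is $\Theta(\lambda^2/\log\lambda)$. Above 1, the saving is unbounded, but only for schemes that may use an edge after skipping it.

**Limitation.** The lower bounds use the regularity of the tree and do not cover Poisson or power-law degrees. They also exclude masks computed from global information about a finite graph, which could already encode the labels. The cost of Algorithm 1 excludes the feature-independent preprocessing of its masks. Two cases remain open: the sharp dependence on $(d,\theta)$ for $c_0<d\theta^4<1$, and super-logarithmic depth at $d\theta^4=1$.

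## A Detailed Related Works and Comparison

**Restricted Belief Propagation.** The closest lower bound is that of Jain et al. (2019), who show that messages from a bounded alphabet cannot reach the threshold $\lambda=1$. Their messages travel once, toward the root. We restrict the number of messages instead of their size, and we allow memory, two-way interaction and shared randomness. We know of no earlier lower bound on the number of messages in this setting.

**Sublinear Clustering.** Cluster testers compare two nodes through collisions of walks started from both (Czumaj et al., 2015; Chiplunkar et al., 2018). The factor $p_ip_{i'}$ in (1) reflects the same birthday effect. Query lower bounds do not imply our theorems, since a budget of $\log(1/\mu)$ messages per edge is enough to visit every edge many times.

**Sources of Techniques.** Lemma 3.3 is the rectangle property of communication protocols, used for estimation by Braverman et al. (2016) among others. The splitting of pairs in Lemma 3.4(b) follows the idea of Kahn and Szemerédi (Friedman et al., 1989). The uniform schedule is layer-wise sampling in the style of Chen et al. (2018). The second-moment computation for Proposition 4.3 is the classical Kesten–Stigum argument, as in Evans et al. (2000). The new steps are the fourth-moment inequalities (5) and (8) for interactive schemes, and the schedule with growing gaps.

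## B Detailed Proofs

Throughout, $C$ denotes an absolute constant and $C_\theta$ a constant depending only on $\theta$. Their values may change between lines. We write $\Delta_i$ for the increment at step $i$.

### B.1 Cited Tools

A *factor of i.i.d.* is a process on $\mathbb T$ that is an equivariant measurable function of i.i.d. node variables.

**(T1)** (Burkholder, 1973.) Let $N_0=0,N_1,\dots,N_n$ be a martingale for $(\mathcal G_i)$. Then $\|N_n\|_4^2$ and $\|\sum_i(\Delta_iN)^2\|_2$ agree up to absolute constant factors. Also,
$$\mathbb EN_n^4\le C\,\mathbb E\Big(\sum_i\mathbb E[(\Delta_iN)^2\mid\mathcal G_{i-1}]\Big)^2+C\sum_i\mathbb E(\Delta_iN)^4 .$$

**(T2)** (Backhausz et al., 2015, Theorems 2.2 and 3.1.) For a square-integrable factor of i.i.d. on $\mathbb T$, the correlation at distance $j$ is at most $(j+1)d^{-j/2}$ in absolute value.

**(T3)** (Bowen, 2010; Rahman and Virág, 2017; Backhausz and Szegedy, 2018.) A finite-valued factor of i.i.d. satisfies $\frac{d+1}2H(Y_o,Y_w)\ge d\,H(Y_o)$ for adjacent $o,w$, where $H$ is entropy. Equivalently, the mutual information of $Y_o$ and $Y_w$ is at most $\frac2{d+1}H(Y_o)$.

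**(T4)** (Yu and Polyanskiy, 2022, Theorem 4.) On the $d$-ary tree, observe the labels at depth $r$ through independent copies of a nontrivial binary symmetric channel, possibly noiseless. As $r\to\infty$, the law of the root's log-likelihood ratio, given its label, converges weakly. The limit does not depend on the channel.

### B.2 Proof of Lemma 3.3

Before any symbol is revealed, the claim is Bayes' rule. Afterwards, fix $U$, $X_V$ and a candidate sequence of incoming symbols. These determine the relevant outgoing symbols, and hence the sets $R_e$.

By induction on the layer, the candidate sequence occurs if and only if $X_{\mathbb T_e}\in R_e$ for every entering edge $e$. Indeed, once the incoming symbols match through one layer, each subtree has been fed the prescribed outgoing symbols. There are countably many candidates, so the first claim follows by elementary conditioning.

Given $\sigma_V$, the features in $V$ and those on the different subtrees are independent. For $e=(w\to v)$ we have $\mathbb P(X_{\mathbb T_e}\in R_e\mid\sigma_w)\propto1+m_e\sigma_w$. Therefore
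$$\mathbb P(X_{\mathbb T_e}\in R_e\mid\sigma_v)\propto1+\theta m_e\sigma_v\propto e^{h_e\sigma_v},$$
which gives the posterior.

After layer $t$, the observer of the ball can compute $\mathcal F_v^t$ for all $|v|\le\ell$. By induction on $j$, it can compute $\mathcal F_v^{t+j}$ for all $|v|\le\ell-j$. ∎

### B.3 Proof of Lemma 3.4

We first note that an equivariant function of $(U,X)$ that is unchanged by $X\mapsto-X$ is a factor of i.i.d. Write $X_v=\sigma_v(\boldsymbol\mu+Z_v')$. The variables $Z_v'=\sigma_vZ_v$ are i.i.d. and independent of $\sigma$. Together with the i.i.d. edge products, they determine $X$ up to a global sign. The edge variables can in turn be generated from node variables: each node offers an independent uniform number to each neighbor, in seed order, and each edge adds its two offers modulo 1.

Note also that $(U,-X)$ has the same law as $(U,X)$.

**(a)** Put $\bar f_v=f_v(U,X)+f_v(U,-X)$. This is a factor of i.i.d. with $\bar f\ge f\ge0$, $\mathbb E\bar f_o=2\mathbb Ef_o$ and $\|\bar f_o\|_2\le2\|f_o\|_2$.

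The sphere of radius $\ell$ has at most $\frac32d^\ell$ nodes. Each of them has at most $d^j$ nodes of the sphere at distance $2j$. By (T2),
$$\operatorname{Var}\Big(\sum_{|w|=\ell}\bar f_w\Big)\le\tfrac32d^\ell\sum_{j=0}^\ell(2j+1)\,\|\bar f_o\|_2^2\le6(\ell+1)^2d^\ell\|f_o\|_2^2 .$$
Adding the mean to the standard deviation proves (a).

**(b)** Normalize so that $\|f_o\|_2=\|g_o\|_2=1$. Let $W_v$ be the largest of $1$, $f_v(U,\pm X)$ and $g_v(U,\pm X)$. This is a factor of i.i.d. with $\mathbb EW_o^2\le5$. It suffices to bound $\mathbb E[W_oW_w\omega]$.

*Large values.* Let $G=W\mathbf 1\{W>\sqrt d\}$, so that $\mathbb EG_o\le5/\sqrt d$. Covariance across an edge is a symmetric bilinear form on factors. Hence (T2) and polarization give $\operatorname{Cov}(G_o,W_w)\le10/\sqrt d$. The event $\max(W_o,W_w)>\sqrt d$ therefore contributes at most $C/\sqrt d$.

For the remaining event, put $Y_v=\lfloor\log_2\min(W_v,\sqrt d)\rfloor$. Let $\pi_i$ be the law of $Y_o$ and $\pi_{ii'}$ the law of $(Y_o,Y_w)$. Then $\sum_i4^i\pi_i\le5$. Call the pair $(i,i')$ *bad* if $\pi_{ii'}>e^2\pi_i\pi_{i'}$, and *good* otherwise.

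*Good pairs.* By Cauchy–Schwarz, these contribute at most
$$4\|\omega\|_2\Big(e^2\sum_{i,i'}4^{i+i'}\pi_i\pi_{i'}\Big)^{1/2}\le20e\,\|\omega\|_2 .$$

*Bad pairs.* For $j\ge0$, form $Y^{(j)}$ from $Y$ by merging all values below $j$ into one. Since $\pi_i\le5\cdot4^{-i}$ and $\mathbb P(Y_o\ge j)\le5\cdot4^{-j}$, we have $H(Y_o^{(j)})\le C(j+1)4^{-j}$.

Mutual information is the expectation of $z\log z-z+1$ under the product law, where $z$ is the likelihood ratio. This function is nonnegative, and it is at least $z$ when $z\ge e^2$. Applying (T3) to $Y^{(j)}$, the bad pairs with $\min(i,i')\ge j$ have total probability at most $C(j+1)4^{-j}/d$.

When $\min(Y_o,Y_w)=j$ and neither value is large, $W_oW_w\le2^{j+1}\sqrt d$. The bad pairs therefore contribute at most $Cd^{-1/2}\sum_j(j+1)2^{-j}\le C/\sqrt d$. ∎

### B.4 Proof of Theorem 4.1

Append silent layers after layer $L$. Put
$$I(t)=\|M_o^t\|_2^2,\qquad q(t)=\|M_o^t\|_4^2 .$$
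Both are nondecreasing. Moreover $I\le q$ and $\mathrm{adv}^2\le I(L)$.

The observer of $\{w\}$ has a running posterior mean of $\sigma_w$. This is a martingale $M_w$ that starts at 0 and equals $M_w^t$ after layer $t$. Let $Q_w^t$ be the sum of its squared increments through layer $t$. Then $Q^t$ is equivariant and $\mathbb EQ_w^t=I(t)$. By (T1), $\|Q_w^t\|_2\le Cq(t)$.

**Step 1: a fourth-moment recursion.** Let $N$ be the running posterior mean of $\sigma_o$ for the observer of the ball of radius $\ell\ge1$. By Lemma 3.3, $N=\tanh z_o$, where
$$z_v=\phi_v+\sum_{u\text{ child of }v,\ |u|\le\ell}F(z_u).$$
We use the bounds $|F'|\le|\theta|$ and $|F(z)-F(z')|\le\frac{|\theta|}{1-\theta^2}|\tanh z-\tanh z'|$. By the first, revealing $X_w$ changes $N$ by at most $|\theta|^{|w|}|x_w|$.

Now reveal a symbol entering the ball at $w$, where $|w|=\ell$. It changes $z_w$ from some value $z$ to $z'$. The observer of $\{w\}$ learns the same symbols in the same order. At the corresponding step, its posterior mean moves from $\tanh(z+h)$ to $\tanh(z'+h)$. Here $h$ is the current field from the parent of $w$, so $|h|\le\operatorname{artanh}|\theta|$. Since $\operatorname{sech}^2y\le e^{2|h|}\operatorname{sech}^2(y+h)$ for all $y$,
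$$|\Delta N|\le\frac{|\theta|^\ell}{1-\theta^2}\,|\tanh z'-\tanh z|\le\frac{|\theta|^\ell}{(1-|\theta|)^2}\,|\Delta M_w| .$$
Summing through layer $t$ gives the pathwise bound
$$\sum(\Delta N)^2\le\sum_{|w|\le\ell}\theta^{2|w|}x_w^2+C_\theta\,\theta^{2\ell}\sum_{|w|=\ell}Q_w^t .$$
The first sum on the right has $L^2$ norm at most $6(\ell+1)\lambda^\ell\mu^2$.

By Lemma 3.3, $M_o^{t+\ell}$ is a conditional expectation of the value of $N$ after layer $t$. Jensen's inequality and (T1) give $q(t+\ell)\le C\|\sum(\Delta N)^2\|_2$. For $t=0$ no symbols have been revealed, so
$$q(\ell)\le C(\ell+1)\lambda^\ell\mu^2 .\tag{4}$$
This also holds for $\ell=0$. For general $t$, Lemma 3.4(a) gives
$$q(t+\ell)\le C_\theta(\ell+1)\Big[\chi^\ell q(t)+\lambda^\ell\big(I(t)+\mu^2\big)\Big].\tag{5}$$

**Step 2: the second moment controls the fourth.** Fix $\ell$ with $C_\theta(\ell+1)\chi^\ell\le\kappa^\ell/2$. Define $J(-1)=\mu^2$ and
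$$J(t)=\max\Big\{\mu^2,\ \max_{0\le s\le t}\kappa^{-s}I(s)\Big\}.$$
There is $B=B(d,\theta,\kappa)\ge1$ such that
$$\kappa^{-t}q(t)\le B\,J(t-1)\qquad(t\ge0).\tag{6}$$
For $t<\ell$ this follows from (4). If it holds at $t$, then (5) gives
$$\kappa^{-t-\ell}q(t+\ell)\le\big(B/2+2C_\theta(\ell+1)\lambda^\ell\big)J(t).$$
For $B$ large enough, this proves (6) at $t+\ell$. In particular, $J(t)\le BJ(t-1)$ for every $t\ge0$.

**Step 3: runs with few messages.** Let $s<t$ and $\rho=\rho_{s+1}+\dots+\rho_t$. Take two conditionally independent continuations of the view $\mathcal F_o^s$ through layer $t$, with posterior means $M$ and $M'$. They coincide unless one of them contains a message, which has probability at most $2(d+1)\rho$. By Cauchy–Schwarz,
$$I(t)-I(s)=\tfrac12\mathbb E(M-M')^2\le2\sqrt{2(d+1)\rho}\;q(t).\tag{7}$$

Choose $\delta$ with $2B\sqrt{2(d+1)\delta}=\frac12$. Call a run of consecutive layers *light* if its total $\rho$ is at most $\delta$. On a light run, (6) and (7) give $\kappa^{-u}I(u)\le J(s)+J(t)/2$ for all $s<u\le t$. Hence $J(t)\le2J(s)$.

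**Step 4: counting.** Take a maximal light run, possibly empty, then one further layer, and repeat. Each such pair has cost more than $\delta$. The layers are thus split into at most $k/\delta+1$ light runs and at most $k/\delta$ single layers. It follows that $J(L)\le2B(2B)^{k/\delta}\mu^2$. Since $\mathrm{adv}^2\le\kappa^LJ(L)$, the theorem follows. ∎

### B.5 Proof of Theorem 4.2

Take $c_0\le1/16$. Then $\chi\le1$. Also $|\theta|\le1/4$, because $\theta^2=d\theta^4/\lambda$. We prove that, for $s<t$ and $\rho=\rho_{s+1}+\dots+\rho_t$,
$$\|M_o^t-M_o^s\|_4^2\le C_1\big(\lambda\sqrt\rho+\chi\big)\,q(t-1),\tag{8}$$
where $C_1$ is absolute.

Number the steps of the observer of $\{o\}$ in layers $s+1,\dots,t$ as $i=1,\dots,n$. Let $(\mathcal G_i)$ be the filtration, so that $\mathcal G_0=\mathcal F_o^s$ and $\mathcal G_n=\mathcal F_o^t$. Each step updates $m_e$ for one edge $e$ into $o$. By Lemma 3.3, $|\Delta_iM_o|\le2|\theta||\Delta_im_e|$ for that edge.

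**Step 1: cutting one edge.** For $e=(w\to o)$, let $\mathbb P^e$ be the law in which this edge has correlation 0 and the scheme is unchanged. Then
$$d\mathbb P/d\mathbb P^e=1+\theta\sigma_o\sigma_w\in[\tfrac34,\tfrac54].$$
Expectations of nonnegative variables under the two laws are therefore comparable.

The proof of Lemma 3.3 applies to $\mathbb P^e$, under which the two sides of $e$ are independent. For the observer of $\{o\}$, it shows that the current $m_e$ is the $\mathbb P^e$-posterior mean of $\sigma_w$. So $m_e$ is a $\mathbb P^e$-martingale for $(\mathcal G_i)$.

For the observer of the ball of radius 1, the $\mathbb P^e$-posterior mean of $\sigma_w$ after layer $t-1$ is
$$\tilde m_e=\tanh\Big(x_w+\sum_{e'\text{ into }w,\ e'\ne\bar e}h_{e'}^{t-1}\Big).$$
That observer's data determine $\mathcal F_o^t$. Hence
$$m_e^t=\mathbb E^e[\tilde m_e\mid\mathcal F_o^t],\qquad m_e^{t-1}=\mathbb E^e[\tilde m_e\mid\mathcal F_o^{t-1}].\tag{9}$$

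Under $\mathbb P$, both variables in (9) have $L^4$ norm at most $(5/3)^{1/4}\|\tilde m_e\|_4\le\frac65\|\tilde m_e\|_4$. Moreover,
$$|\tilde m_e|\le|M_w^{t-1}|+|h_{\bar e}^{t-1}|\le|M_w^{t-1}|+\tfrac13|m_{\bar e}^{t-1}| .$$
All directed edges have the same law, so $\|\tilde m_e\|_4\le\frac53\sqrt{q(t-1)}$. Therefore
$$\max\{\|m_e^{t-1}\|_4,\|m_e^t\|_4\}\le2\sqrt{q(t-1)}.\tag{10}$$

Define $\tilde m$ on every directed edge by the same formula, and put $g_w=\max_{u\sim w}\tilde m_{w\to u}^2$. Then
$$g_w\le2(M_w^{t-1})^2+2\Big(\sum_{e'\text{ into }w}(h_{e'}^{t-1})^4\Big)^{1/2}.$$
By (10) and $|h_{e'}|\le2|\theta||m_{e'}|$,
$$\|g_w\|_2\le C(1+\chi)q(t-1)\le Cq(t-1).\tag{11}$$

**Step 2: jumps.** Apply (T1) to each $m_e$ under $\mathbb P^e$, and then use (10). With $e$ ranging over the edges into $o$,
$$\sum_i\mathbb E(\Delta_iM_o)^4\le C\theta^4\sum_e\mathbb E^e\Big(\sum_i(\Delta_im_e)^2\Big)^2\le C\chi^2q(t-1)^2 .\tag{12}$$

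**Step 3: predictable variation.** Put
$$A_i=\sum_{j\le i}\mathbb E[(\Delta_jM_o)^2\mid\mathcal G_{j-1}],\qquad A=A_n .$$
The variable $A$ is bounded, and it is the value at $o$ of an equivariant function of $(U,X)$. Each $A_i$ is $\mathcal G_{i-1}$-measurable, and $A^2\le2\sum_iA_i\Delta_iA$. Thus
$$\mathbb EA^2\le2\sum_i\mathbb E[A_i(\Delta_iM_o)^2]\le C\theta^2\sum_e\mathbb E^e\sum_iA_i(\Delta_im_e)^2 .\tag{13}$$

Fix $e=(w\to o)$. Exchanging the order of summation and using the martingale property gives
$$\mathbb E^e\sum_iA_i(\Delta_im_e)^2=\sum_j\mathbb E^e\big[\Delta_jA\cdot\operatorname{Var}^e(m_e^t\mid\mathcal G_{j-1})\big].\tag{14}$$

Let $E\in\mathcal G_n$ be the event that $e$ or $\bar e$ carries a message in layers $s+1,\dots,t$. Put $\omega_j=\mathbb P^e(E\mid\mathcal G_j)$ and $\omega=\max_{0\le j\le n}\omega_j$. Then $\mathbf 1_E\le\omega\le1$. Since $\mathbb P(E)\le2\rho$, Doob's inequality gives $\|\omega\|_2\le C\sqrt\rho$.

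Outside $E$, all new symbols on $e$ and $\bar e$ are silent. On that event, $m_e^t$ equals a $\mathcal G_0$-measurable variable. Let $(m,E)$ and $(m',E')$ be conditionally independent copies of $(m_e^t,E)$ given $\mathcal G_{j-1}$, under $\mathbb P^e$. They satisfy
$$\tfrac12(m-m')^2\le(m^2+m'^2)(\mathbf 1_E+\mathbf 1_{E'}).$$
Taking conditional expectations,
$$\operatorname{Var}^e(m_e^t\mid\mathcal G_{j-1})\le2\,\mathbb E^e[(m_e^t)^2(\mathbf 1_E+\omega_{j-1})\mid\mathcal G_{j-1}]\le4\,\mathbb E^e[(m_e^t)^2\omega\mid\mathcal G_{j-1}].$$
The term $\omega_{j-1}$ accounts for the information carried by silence.

It follows that (14) is at most $4\mathbb E^e[A\,\omega\,(m_e^t)^2]$. The product $A\omega$ is $\mathcal F_o^t$-measurable. By (9) and Jensen's inequality, the bound is at most
$$4\,\mathbb E^e[A\,\omega\,\tilde m_e^2]\le C\,\mathbb E[A\,g_w\,\omega].$$
Now apply Lemma 3.4(b) and (11), and sum over the $d+1$ edges in (13):
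$$\|A\|_2^2\le C\lambda\big(\sqrt\rho+d^{-1/2}\big)\|A\|_2\,q(t-1).$$
Since $\lambda d^{-1/2}=\chi$, we obtain $\|A\|_2\le C(\lambda\sqrt\rho+\chi)q(t-1)$. Together with (12) and the second inequality in (T1), this proves (8).

**Step 4: counting.** Choose $c_0$ so small that $C_1\sqrt{c_0}\le1/8$, and put $\delta=(8C_1\lambda)^{-2}$. Split the layers as in Step 4 of Appendix B.4, using this $\delta$.

On a light run, (8) gives $\|M_o^t-M_o^s\|_4\le\frac12\|M_o^t\|_4$. The $L^4$ norm therefore at most doubles. In a single layer $t$, (8) shows that it grows by a factor of at most
$$1+\tfrac12\max\{1,(\rho_t/\delta)^{1/4}\}\le2e^{\rho_t/\delta}.$$
Since $\|M_o^0\|_4\le2\mu$,
$$\mathrm{adv}\le\|M_o^L\|_4\le2\mu\cdot2^{k/\delta+1}\cdot(2e)^{k/\delta}\le4\mu\,e^{3k/\delta}.\qquad∎$$

### B.6 Proof of Proposition 4.3

Let $r\ge1$ and $P_j=p_{r+1}\cdots p_{r+j}$, with $P_0=1$. For $|w|=r$, let $\mathcal S_w$ be the set of starting nodes of routes that end at $o$ and pass through $w$.

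A path of length $L$ to $o$ has all its edges kept in the corresponding layers if and only if it is a route. Algorithm 1 is therefore exact belief propagation at $o$ for the data $(\mathcal S_w,\xi_{\mathcal S_w})_{|w|=r}$. Its output is Bayes optimal for these data.

Fix $w$ and let $Y=\sum_{v\in\mathcal S_w}\xi_v$. Then $\mathbb E[Y\sigma_w]=\nu(d\theta)^DP_D$.

Consider two nodes $D$ levels below $w$ whose paths from $w$ share exactly $j<D$ edges. There are at most $d^{2D-j}$ such ordered pairs. Both nodes lie in $\mathcal S_w$ with probability $P_D^2/P_j$, and their bits have correlation $\nu^2\theta^{2(D-j)}$. The diagonal contributes $d^DP_D$ to $\mathbb EY^2$. Hence
$$\frac{\mathbb EY^2}{(\mathbb E[Y\sigma_w])^2}\le\frac1{\nu^2\lambda^DP_D}+\sum_{j<D}\frac1{\lambda^jP_j}\le1+\frac\gamma{\gamma-1}=:\frac1\beta .$$

By Cauchy–Schwarz, $\hat m_w=\mathbb E[\sigma_w\mid\mathcal S_w,\xi_{\mathcal S_w}]$ satisfies $\mathbb E\hat m_w^2\ge\beta$. From the data, draw a sign $\zeta_w$ with conditional mean $\beta\hat m_w/\mathbb E\hat m_w^2\in[-1,1]$. Then $\mathbb E\zeta_w=0$ and $\mathbb E[\zeta_w\sigma_w]=\beta$, so $\mathbb E[\zeta_w\mid\sigma_w]=\beta\sigma_w$.

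Different nodes $w$ use disjoint subtrees. The $\zeta_w$ are thus observations of the labels at depth $r$ through independent binary symmetric channels. Their correlation $\beta$ depends only on $\gamma$. Algorithm 1 does at least as well as the best estimator based on these signs.

The advantage of that estimator is the expectation of a bounded continuous function of the log-likelihood ratios at the $d+1$ neighbors of $o$. By (T4), it has the same limit as in the noiseless case, namely $a_*$. Choose $r$ so that it exceeds $a$. ∎

### B.7 Proofs of Proposition 4.4 and Theorem 4.5

**Proposition 4.4.** In a progressive scheme $\rho_t$ is nonincreasing, so $\rho_t\le k/t$. If all edges into $o$ are silent in layer $t$, they stay silent. On this $\mathcal F_o^t$-measurable event, the final posterior mean equals $M_o^t$. Hence
$$\mathrm{adv}\le\sqrt{q(t)}+(d+1)k/t .$$
Take $t=\lceil\log(1/\mu)/\log\lambda\rceil$. By (4), $q(t)\le C(t+1)\lambda\mu$, which tends to 0. Rearranging gives the claim. ∎

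**Theorem 4.5.**

1. An unpruned scheme has $k=L$, so (4) gives its lower bound. Proposition 4.4 gives the progressive lower bound. The dense schedule is both unpruned and progressive, and it matches both bounds.

2. Use Theorem 4.1 with $\kappa=1$ for the lower bound, and the dense schedule for the upper bound.

3. Theorem 4.2 gives $k\ge C^{-1}\lambda^{-2}\log(a/4\mu)$. The upper bound is (2). Terms independent of $\mu$ are absorbed once $\mu$ is small.

4. The upper bounds on cost and depth follow from (3), with $\gamma$ close to $\chi$. For the lower bound on cost, the output at $o$ equals a function of $(U,X_o)$ unless $o$ receives a message. Hence $a\le2\mu+2(d+1)k$, and $k=\Omega(1)$. If $k=o(\log(1/\mu))$, Theorem 4.1 gives $L\log\kappa\ge(2-o(1))\log(1/\mu)$ for each fixed $\kappa>\chi$. Let $\kappa$ decrease to $\chi$.

5. Suppose $L\le\Lambda\log(1/\mu)$ for a constant $\Lambda$. Theorem 4.1 with $\kappa=e^{1/\Lambda}$ gives $a^2\le\mu\,e^{K(k+1)}$. Hence $k=\Omega(\log(1/\mu))$. ∎
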